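# Linear-Width Capacity for Latent Multi-Hop Recall: Isolation, Packing, and Matching Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

How much does branching cost a memory that answers multi-hop queries without emitting intermediate entities? The known graph-parameterized bound spends $O(W^2\log N)$ parameters on each of $H$ stored (fact, position) pairs, where $W$ counts parallel paths and $N$ counts codes. We prove that, at fixed depth and tolerance, $O(W)$ parameters per pair and per code suffice in the same class of gated key–value memories. The path count can be replaced by the number of distinct vertices reached. When facts sufficiently outnumber entities, width leaves the leading term, and $O(H)$ parameters suffice. With two blocks per hop and bounded branching, the cost is $H+Wn$ up to logarithmic factors and a term polynomial in width and depth, where $n$ counts codes and (entity, position) pairs. We prove a worst-case lower bound $\Omega(H+Wn)$ for arbitrary real weights. The optimal width exponent in this class is therefore one.

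## 1 Introduction

A relation in a knowledge graph may lead from one entity to many. A memory that follows a chain of relations must then carry several candidates, since it does not yet know which of them the later relations will extend. Anonymous (2026) measure this burden by the realizable width $W$. Their main theorem gives a gated key–value memory with

$$d=O\big(W^2\log(N_{\mathcal D}/\eta)\big),\qquad P=O\big((H+Z)d+d^2\big).\tag{1}$$

Here $d$ is the dimension, $P$ the parameter count, $H$ the number of stored (fact, slot) pairs, $Z$ the vocabulary size, $N_{\mathcal D}=\Theta(H+Z)$, and $\eta$ a slack. They leave the true width and vocabulary factors open.

The square is not only an effect of worst-case analysis. When paths reconverge, one vertex can have coefficient about $W$ in the state while another has coefficient one. With random codes, the first disturbs the reading of the second by about $W/\sqrt d$. We use a gate that is exactly insensitive to these coefficients. Our contributions are as follows.

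1. **Linear width.** Theorem 1 gives $d=O(B\log(2k/\varepsilon))$ for depth $k$ and error $\varepsilon$, where $B\le W$ counts distinct frontier vertices. At fixed $k$ and $\varepsilon$, it gives $P=O(B(H+Z))$.
2. **A width-free leading term.** The same theorem gives $P=O(H+B^2U+BZ)$, where $U$ counts (entity, slot) pairs. With two blocks per slot and bounded branching, Theorem 2 lowers $B^2U$ to $BU+B^3$.
3. **Matching lower bounds.** Theorem 3 shows that the last bound is optimal up to logarithmic factors, with no assumption on how the memory works. For label-selective memories it proves the linear law up to constants already at depth two.

## 2 Related Work

The setting and the baseline (1) are due to Anonymous (2026). Other capacity results treat single-valued facts, for one hop (Nichani et al., 2025; Dugan et al., 2025; Garcia et al., 2026) or several (Ravfogel et al., 2026). Our packed tables are close in spirit to the relation-conditioned selectors of the last work. Reading every feature of every $B$-sparse superposition with one linear probe per feature needs nearly quadratic dimension (Garg et al., 2026). For a fixed support and coefficients of comparable size, dimension $O(B\log N)$ suffices (Thomas et al., 2021; Vompa, 2026). Reconverging paths violate that condition on the coefficients. We avoid the quadratic barrier by using several gates per vertex and allowing rare false negatives. Hänni et al. (2024) and Adler & Shavit (2024) study Boolean computation in superposition.

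Our tools have well-known origins. Rows of hashed buckets come from sketching (Cormode & Muthukrishnan, 2005; Goodrich & Mitzenmacher, 2011), and testing a bucket by three moments appears in Ganguly (2007). Daniely et al. (2016) and Dutta et al. (2026) combine hashing with ReLU networks. Addressing by points on a parabola is standard; see, for example, Yang et al. (2026). The two-choice allocation in Lemma 2 is that of Sanders et al. (2003). The lower bounds count sign patterns (Warren, 1968; Goldberg & Jerrum, 1995) layer by layer, as in Bartlett et al. (1998). What is new is the resulting set of capacity bounds for branching graphs.

## 3 A Theory of the Cost of Width

### 3.1 Setup

We use the framework of Anonymous (2026). A graph has facts $E\subseteq V\times R\times V$. A query $q=(v_0,r_1,\dots,r_j)$, with $1\le j\le k$, asks for any endpoint of a path from $v_0$ with these relations. Such a path is a *witness*, and $\mathrm{ans}(q)$ is the set of endpoints. Queries are drawn from a distribution $\mu$ on answerable queries. A memory is *$\varepsilon$-faithful at coverage $\gamma$* if it returns a wrong vertex with probability at most $\varepsilon$ and abstains with probability at most $1-\gamma$.

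The *retained closure* $\mathcal C$ is a query set of mass at least $\gamma$ and of minimum cardinality. Each retained query has a fixed reference witness. A *decomposition* $\mathcal D$ cuts each relation string into *labels* $m_1,\dots,m_{K(q)}$, each a relation or a macro (a string of relations). Let $K\le k$ be the largest $K(q)$. Let $E_i$ be the set of triples $(u,m,v)$ that occur at slot $i$ when the reference witnesses are cut accordingly. The *branch sets* are $\Gamma_i(u,m)=\{v:(u,m,v)\in E_i\}$.

**Definition 1 (Sizes).** For a fixed decomposition:

- $H=\sum_i|E_i|$ is the charge.
- $M$ is the number of nonempty branch sets.
- $U$ is the number of pairs $(u,i)$ with a nonempty branch set.
- $J=\sum_{u,i}\max_m|\Gamma_i(u,m)|$.
- $Z$ is the total number of query heads, endpoints of stored triples, labels, and slots.

Thus $U\le M\le H$ and $U\le J\le H$.

**Definition 2 (Widths).** The *frontiers* of $q$ are $A_0=\{v_0\}$ and $A_i=\bigcup_{u\in A_{i-1}}\Gamma_i(u,m_i)$. With maxima over retained queries and their slots, put

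$$B=\max|A_i|,\qquad F=\max\sum_{u\in A_{i-1}}|\Gamma_i(u,m_i)|.$$

The *realizable width* $W$ is the largest number of paths through $E_1,\dots,E_i$ that share a start vertex and a label string, over all $i$.

We have $B\le F\le W$ and $B\le Z$. For every query, $A_{K(q)}\subseteq\mathrm{ans}(q)$.

**Definition 3 (Gated memory).** Heads, labels and slots have codes in $\mathbb R^d$. The initial state is the code of $v_0$. A *block* at slot $i$ is a table of entries $(\kappa_j,\nu_j)\in\mathbb R^d\times\mathbb R^d$ and acts by

$$x\mapsto\sum_j\nu_j\,\sigma\big(\langle x+\psi(m_i)+\beta_i,\kappa_j\rangle\big),\qquad\sigma(z)=\min\{\max\{z,0\},1\},$$

where $\psi(m_i)$ and $\beta_i$ are the label and slot codes. After slot $K(q)$, the state is scored by inner products against *output codes*, each tagged with a vertex. The memory returns the tag of the first highest score if that score is positive, and otherwise abstains. Its size is

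$$P=d\,(2\cdot\#\text{entries}+\#\text{codes})+d^2.$$

Zero coordinates are counted. With one block per slot, this is the class $\mathcal M_{\mathrm{geo}}(k,d)$ of Anonymous (2026), whose scalar multipliers and biases can be absorbed by rescaling and a constant coordinate. We allow several output codes per vertex and charge for all of them. Remark 3 shows that one is enough for Theorem 1.

### 3.2 Upper bounds

Call a memory *sound with loss $\delta$* if it never returns a wrong vertex and the retained queries on which it abstains have mass at most $\delta$. For $0<\delta<1$, put

$$t=\big\lceil4\ln\big((K+1)/\delta\big)\big\rceil.$$

**Theorem 1 (Linear-width capacity).** *For every graph, query distribution and decomposition, there is a memory with one block per slot that is sound with loss $\delta$ and has*

$$d=O(Bt),\qquad P=O\Big(\min\big\{t^2BM,\ t^2H+t^3B^2U\big\}+t^2BZ\Big).\tag{2}$$

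*With $\delta=\varepsilon/2$, the same bounds hold for a memory that is $\varepsilon$-faithful at coverage $\gamma$. The implied constants are absolute, and all weights are rationals of $O(\log(tHZ))$ bits.*

The proof (Appendices A and B) hashes the frontier into buckets. A vertex advances only when it is alone in a bucket. A collision can therefore drop a path but cannot create one, and only one witness has to survive. The second term in the minimum comes from storing many facts in one key.

**Corollary 1 (Width-free charge).** *Fix $k$ and $\varepsilon$. Every decomposition gives $P=O(B(H+Z))$. If $H\ge B^2U+BZ$, it gives $P=O(H)$.*

For a charge-minimizing decomposition, our $H$ is the quantity $H_k^{\mu,\gamma}-S_k^{\mu,\gamma}$ of Anonymous (2026). Their width-free bound in terms of this quantity is stated for $W=1$ and has an additional factor $\log(N_{\mathcal D}/\eta)$.

The term $B^2U$ arises because each entity must be able to write to every bucket. A second block can do this routing for all entities at once.

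**Theorem 2 (Additive capacity).** *With two blocks per slot, both guarantees of Theorem 1 can be achieved with*

$$d=O(Ft^2),\qquad P=O\big(t^2H+t^4F\,(J+Z+KFB)\big).\tag{3}$$

*In particular, if the branch sets have bounded size, then*

$$P=O\big(t^2H+t^4B\,(U+Z+KB^2)\big).$$

Bounded branch sets still allow $B$ to grow exponentially with depth. The proof is in Appendix C.

**Remark 1 (Precision and slack).** The vocabulary logarithm disappears from the parameter count but returns in a bit count. The savings in width hold in both counts. Our bounds have higher powers of $\log(1/\varepsilon)$ than (1), so (1) can still be smaller when the width is small and $\varepsilon$ is very small.

### 3.3 Lower bounds

One of our lower bounds uses a restriction. For a label $m$, let $T(m)$ be the set of entries in the last block whose gate is nonzero on some query ending in $m$. A memory is *$w$-selective* if $T(m)$ contains at most a $w^{-2}$ fraction of that block, on average over the labels of the last slot. If each entry responds to a single label, as in the construction behind (1), this holds as soon as there are $w^2$ such labels.

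**Theorem 3 (Optimality).** *Fix $\alpha=\gamma-\varepsilon>0$ and let $w\ge2$. The following statements concern macro-free workloads and memories with arbitrary real weights that are $\varepsilon$-faithful at coverage $\gamma$. Constants depend only on $\alpha$.*

*(i) Let $n\ge\max\{w^4,n_0(\alpha)\}$ and $n\le h\le n^2$. There is a workload with*

$$k\le w+1,\quad W\le w,\quad H=O(h),\quad U+Z=O(n),$$

*and branch sets of size at most two, on which every memory with at most two blocks per slot has $P=\Omega(h+wn)$.*

*(ii) For all sufficiently large $s$, there is a workload with $k=2$, $W\le w$ and $H+Z=O(ws^2)$ on which every $w$-selective memory with one block per slot has $P=\Omega(w^2s^2)$.*

The proof is in Appendix D. At fixed $\varepsilon$, Theorem 2 gives $P=O((h+wn)\log^4w)$ for every workload with the parameters in (i). The worst-case capacity is thus determined up to a power of $\log w$ throughout that range.

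With one block per slot, Theorem 1 matches (i) up to such factors when $h=O(n)$ and when $h\ge w^2n$. It matches (ii) up to a constant. Taking $h=n=w^4$ in (i) rules out any general bound $(H+Z)W^{c}\,\mathrm{polylog}(H+Z)$ with $c<1$.

## 4 Conclusion and Future Work

Gated memories pay linearly for width in the worst case, and on fact-rich graphs their leading cost does not depend on width. The near-quadratic trend measured by Anonymous (2026) concerns their random-code construction and is not a limit of the model class.

Some questions remain open. With one block per slot, our bounds do not meet for $n\ll h\ll w^2n$. Our unrestricted width lower bound uses depth $w+1$, and we do not know whether selectivity can be dropped at depth two. The lower bounds are for a given decomposition, and they use the fact that each output code costs $d$ parameters. Finally, we make no claim that training finds these memories.

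## A Isolation and packing

Number the heads and stored vertices by distinct integers in $[Z]=\{1,\dots,Z\}$, and do the same for the labels. Put $\pi(v)=(1,v,v^2)$. States and label codes will occupy disjoint coordinates, and $\beta_i=0$. A gate can therefore read any linear form in the state plus any linear form in the label code.

**A.1 (Sketches).** The state has $t$ rows of $2B$ buckets, with three coordinates per bucket. Fix maps $h_1,\dots,h_t:[Z]\to[2B]$. Given multisets $X_1,\dots,X_t$ of vertices, their *sketch* holds

$$\sum_{v\in X_\rho:\ h_\rho(v)=j}\pi(v)$$

in bucket $j$ of row $\rho$. Let $\phi(v)$ be the sketch with every $X_\rho=\{v\}$.

If bucket $h_\rho(u)$ of row $\rho$ holds $(a_0,a_1,a_2)$, define the linear forms

$$c_{u\rho}=a_0,\qquad Q_{u\rho}=a_2-2ua_1+u^2a_0.$$

On a sketch, $c_{u\rho}$ counts the occupants $v$ of that bucket, and $Q_{u\rho}$ is the sum of $(v-u)^2$ over them. Both are nonnegative integers. Say that $u$ is *isolated in row $\rho$* if $c_{u\rho}\ge1$ and $Q_{u\rho}=0$. This means that the bucket contains $u$, with any multiplicity, and nothing else.

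**Lemma 1 (Isolation gate).** *For every sketch and every real $f\le1$,*

$$\sigma(f-Q_{u\rho})-\sigma(f-c_{u\rho})=\sigma(f)\,\mathbf 1[u\text{ is isolated in row }\rho].$$

*Proof.* If the bucket is empty, the two terms cancel. Otherwise $c_{u\rho}\ge1$, so the second term is zero. The first is $\sigma(f)$ if $Q_{u\rho}=0$, and zero if $Q_{u\rho}\ge1$. □

**A.2 (Many facts per key).** A *column* consists of a slot, a vertex $u$, a row $\rho$, a state coordinate $a$, and a function $y$ from labels to $\{0,\dots,Y\}$. The block at that slot *implements* the column if, on a sketch and a label $m$, it contributes

$$y(m)\,\mathbf 1[u\text{ is isolated in row }\rho]$$

to coordinate $a$ of its output.

**Lemma 2 (Packing).** *Consider $N$ columns whose functions have total support size $T$. For every integer $s\ge1$, there is a label code of dimension $6s$ with which $O(N+T/s)$ entries implement all the columns.*

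*Proof.* Take two disjoint sets of $s$ cells, with three coordinates per cell. Send each label $m$ independently and uniformly to a cell $g_1(m)$ in the first set and a cell $g_2(m)$ in the second. Let $\psi(m)$ hold $\pi(m)$ in these two cells and zero elsewhere.

Consider a column whose support has $n$ labels. Assign each of them to one of its two cells so as to minimize the largest load, and call that load $L^*$. By Hall's theorem, $L^*>L$ implies that for some $j\ge1$, some set of $j$ cells contains both cells of more than $Lj$ of these labels. For a given set and label this has probability at most $\xi_j^2$, where $\xi_j=j/(2s)\le1$. For integers $L\ge\max\{2,8n/s\}$, the bound $\binom ab\le(ea/b)^b$ gives

$$\Pr[L^*>L]\le\sum_{j=1}^{2s}\binom{2s}{j}\binom n{Lj}\xi_j^{2Lj}\le\sum_{j=1}^{2s}\left[\frac e{\xi_j}\Big(\frac{e\xi_j}{16}\Big)^L\right]^j\le\sum_{j\ge1}(e4^{-L})^j\le6\cdot4^{-L}.$$

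Hence $\mathbb EL^*=O(1+n/s)$. The assignment splits the support into at most $2L^*$ *packs*, on each of which $g_1$ or $g_2$ is injective. By linearity of expectation, we can fix $g_1,g_2$ so that all columns together have $O(N+T/s)$ packs.

Let $g\in\{g_1,g_2\}$ be injective on a pack $\Pi$. Define a linear form $f$ by placing the weights $(y(p)/Y-p^2,\ 2p,\ -1)$ on cell $g(p)$ for each $p\in\Pi$. If $g(m)=g(p)$ for some $p\in\Pi$, then

$$f(\psi(m))=y(p)/Y-(m-p)^2.$$

Otherwise $f(\psi(m))=0$. Thus $f\le1$ on all labels, and $\sigma(f(\psi(m)))$ equals $y(m)/Y$ on $\Pi$ and zero off $\Pi$. Use the two gates of Lemma 1, with values $\pm Y$ times the unit vector of coordinate $a$. Summing over packs proves the lemma. □

## B Proof of Theorem 1

**B.1 (Blocks).** The initial state is $x_0=\phi(v_0)$. Put $y_i(u,m)=\sum_{v\in\Gamma_i(u,m)}\phi(v)$. We make block $i$ compute

$$x_i=\sum_{u,\rho}\mathbf 1[u\text{ is isolated in row }\rho\text{ of }x_{i-1}]\;y_i(u,m_i).\tag{4}$$

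For any choice of the hashes, there are two exact implementations.

*Direct table.* Use the label code $\pi(m)$. For each nonempty $\Gamma_i(u,p)$ and each row, apply Lemma 1 with $f=1-(m-p)^2$ and values $\pm y_i(u,p)$. This takes $2tM$ entries.

*Packed table.* Use a column for each of the $U$ pairs $(u,i)$, each row $\rho$, and each of the $6Bt$ coordinates $a$. Its function is $m\mapsto y_i(u,m)_a$, which is at most $Y=Z^3$. There are $6Bt^2U$ columns. Since $\phi(v)$ has $3t$ nonzero coordinates, their total support is at most $3t^2H$. Lemma 2 with $s=Bt$ gives $O(Bt^2U+tH/B)$ entries.

**B.2 (Soundness).** By induction on (4), $x_i$ is a sketch with the same multiset in every row, and every member of that multiset lies in $A_i$. Each triple of $E_i$ contributes at most $t$ members, so there are at most $tH$ of them.

For each stored endpoint $v$ and each row $\rho$, use the form $c_{v\rho}-tH\,Q_{v\rho}$ as an output code tagged $v$. Its score is an integer. It is positive exactly when $v$ is isolated in row $\rho$. Every returned vertex therefore lies in $A_{K(q)}\subseteq\mathrm{ans}(q)$. This holds for all hashes and all queries, whatever their frontier sizes.

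**B.3 (Loss).** Draw the hashes independently and uniformly. Fix a retained query, and let $v_0,\dots,v_{K(q)}$ be the vertices of its reference witness at the slot boundaries. The frontiers do not depend on the hashes. In a given row, $v_i$ shares its bucket with another vertex of $A_i$ with probability at most $(B-1)/(2B)$. The probability that this happens in every row, for some $i\ge1$, is at most $K2^{-t}\le\delta$.

Outside that event, we claim that each $v_i$ is isolated in some row of $x_i$. This is clear for $v_0$. If it holds for $v_{i-1}$, then (4) puts $v_i$ in every row, and $v_i$ is isolated in a row where it has no collision. The memory thus answers the query. The expected lost mass is at most $\delta$, so some choice of hashes has loss at most $\delta$.

**B.4 (Parameter count).** Both implementations have $d=O(Bt)$ and at most $tZ$ codes. Since $B\le Z$, the codes and the term $d^2$ cost $O(t^2BZ)$. The direct table costs $O(t^2BM)$, and the packed table costs $O(t^2H+t^3B^2U)$. This proves (2). All numerators and denominators are polynomially bounded in $t,H,Z$.

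**B.5 (Exact coverage).** Take $\delta=\varepsilon/2$. We restore coverage by guessing on a small set of queries. Let $\mathcal A$ be the set of queries on which the memory abstains, and let $\mathcal L=\mathcal A\cap\mathcal C$. Then

$$\mu(\mathcal L)\le\varepsilon/2,\qquad\mu(\mathcal A)\le1-\gamma+\mu(\mathcal L).$$

If $\mu(\mathcal L)=0$ we are done. Otherwise, order queries lexicographically by $(v_0,m_1,m_2,\dots)$, with prefixes first. We claim that some set $G$, either a single query or an initial segment, satisfies

$$\mu(\mathcal L)\le\mu(G\cap\mathcal A)\le2\mu(\mathcal L).\tag{5}$$

If $|\mathcal L|=1$, take $G=\mathcal L$. If $|\mathcal L|\ge2$, every query outside $\mathcal C$ has mass less than $\mu(\mathcal L)$. Otherwise, exchanging it for $\mathcal L$ would contradict the minimality of $|\mathcal C|$. So every query of $\mathcal A$ has mass at most $\mu(\mathcal L)$. The shortest initial segment satisfying the left inequality of (5) then also satisfies the right one.

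By (5), returning a fixed vertex on $G\cap\mathcal A$ gives error at most $\varepsilon$ and abstention at most $1-\gamma$. It remains to recognize $G$.

Let $(v^*,m_1^*,\dots,m_{K^*}^*)$ be the last query in $G$, and put $m_i^*=0$ for $i>K^*$. Add the coordinates $\mathrm{eq}_0=\mathbf 1[v_0=v^*]$ and $\mathrm{lt}_0=\mathbf 1[v_0<v^*]$ to the head code. The quantities $1,m,m^2$ are linear in either label code, so three entries per slot compute

$$\mathrm{eq}_i=\sigma\big(\mathrm{eq}_{i-1}-(m_i-m_i^*)^2\big),$$

$$\mathrm{lt}_i=\sigma(\mathrm{lt}_{i-1})+\sigma\big(m_i^*-m_i-Z(1-\mathrm{eq}_{i-1})\big).$$

The same entries write a third coordinate. It is $\mathrm{eq}_i+\mathrm{lt}_i$ if $G$ is an initial segment, and $\mathrm{eq}_i\mathbf 1[i=K^*]$ if $G$ is a single query. At halting it equals $\mathbf 1[q\in G]$. Add an output code, tagged with a fixed stored endpoint, whose score is half this coordinate. All other scores are integers, so this code is selected exactly on $G\cap\mathcal A$. The additions do not change (2), since $K\le Z$. □

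**Remark 2 (No loss).** With $t=\lceil\log_2(2K|\mathcal C|)\rceil$, a union bound in B.3 gives a sound memory that answers every retained query, as the construction behind (1) does. At fixed depth this has $d=O(B\log Z)$. If $B=1$, then $t=1$ already has no loss, which gives $d=O(1)$ and $P=O(H+Z)$ at every depth.

**Remark 3 (One output code per vertex).** If the bit bound is dropped, append the three coordinates $\lambda^v\pi(v)$ to $\phi(v)$, for an integer $\lambda>2tHZ^2$. Both tables still compute (4) within (2), with a larger $Y$. If $X$ is the final multiset, one code for $u$ can score $\sum_{v\in X}\lambda^v(1-2(v-u)^2)$. The largest member of $X$ determines the sign, so the score is positive exactly when $u=\max X$.

## C Proof of Theorem 2

**C.1 (Lookup).** Besides the sketch, the state now has $t$ banks of $2F$ *registers*. Each register holds a sum of *records*

$$\chi(v)=\big(1,v,v^2,h_1(v),h_1(v)^2,\dots,h_t(v),h_t(v)^2\big).$$

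Order each branch set, and fix maps $b_1,\dots,b_t$ from pairs $(u,\ell)$ to $[2F]$. The first block of slot $i$ acts as follows. For each $u$ isolated in row $\rho$ and each $\ell\le|\Gamma_i(u,m_i)|$, it adds the record of the $\ell$-th member of $\Gamma_i(u,m_i)$ to register $b_\rho(u,\ell)$ of bank $\rho$.

The destination does not depend on the label. We therefore need one column for each $(i,u,\ell,\rho)$ and each coordinate of a record. This gives $t(2t+3)J$ columns with total support $t(2t+3)H$. Lemma 2 with $s=Ft^2$ and $Y=4Z^2$ implements them with $O(t^2J+H/F)$ entries in dimension $d=O(Ft^2)$.

**C.2 (Routing).** Consider a register, a row $\rho'$ and a bucket $j$. Let $D$ be the sum of $(h_{\rho'}(v)-j)^2$ over the records in the register. It is a nonnegative integer and a linear form in the register. The first three coordinates $a_0,a_1,a_2$ of the register are at most $Y'=HZ^2$, so

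$$Y'\sigma(a_p/Y'-D)=a_p\,\mathbf 1[D=0],\qquad p=0,1,2.$$

The second block adds these three quantities to bucket $j$ of row $\rho'$. Over all registers, rows and buckets, it has $12FBt^2$ entries.

A register is copied to a bucket only when all its vertices hash there. The output is therefore a sketch. By induction, its multisets have at most $tH$ members each, all in $A_i$. The output codes of B.2 remain sound.

**C.3 (Loss and count).** Draw all $h_\rho$ and $b_\rho$ independently and uniformly, and fix a retained witness. Let $v_i$ be the $\ell$-th member of $\Gamma_i(v_{i-1},m_i)$. Call $\rho$ *good at slot $i$* if both of the following hold:

- $h_\rho$ separates $v_{i-1}$ from the rest of $A_{i-1}$.
- $b_\rho$ separates $(v_{i-1},\ell)$ from the other pairs $(u,\ell')$ with $u\in A_{i-1}$ and $\ell'\le|\Gamma_i(u,m_i)|$.

There are fewer than $F$ such other pairs. Each $\rho$ is therefore good with probability at least $1/4$, independently over $\rho$.

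Suppose that $v_{i-1}$ occurs in every row and some $\rho$ is good. Then one register holds exactly $\chi(v_i)$, so $v_i$ occurs in every row of the next sketch. The last vertex collides in all rows with probability at most $2^{-t}$. The query is thus lost with probability at most $(K+1)(3/4)^t\le\delta$. Fix maps with loss at most $\delta$.

There are $O(t^2J+H/F+KFBt^2)$ entries and at most $tZ$ codes. Multiplying by $d$ and adding $d^2$ gives (3). Step B.5 applies as before, with the second block copying the three Boolean coordinates. If branch sets have size at most $\Delta$, then $F\le\Delta B$ and $J\le\Delta U$, which gives the last claim. □

## D Proof of Theorem 3

A memory that is $\varepsilon$-faithful at coverage $\gamma$ is correct with probability at least $\alpha$. We will use the fact that a $[0,1]$-valued variable of mean at least $\alpha$ is at least $\alpha/2$ with probability at least $\alpha/2$.

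**D.1 (Counting).** We use Warren's bound in the form given by Goldberg & Jerrum (1995): $r$ real polynomials of degree at most $D$ in $p\le r$ variables realize at most $(8eDr/p)^p$ sign vectors in $\{-,0,+\}^r$. For $p>r$ there are at most $3^p$. So $(8eDr)^p$ is always an upper bound.

**Lemma 3 (Output lists).** *Let $L\ge7$. Pass at most $L$ inputs, each a state and a label code, through at most two blocks of at most $L$ entries each. Decode with at most $L$ output codes whose tags are fixed. Suppose that every coordinate of these states, entries and codes is a constant or one of $p\ge1$ real variables. Then the list of outputs takes at most $L^{18p}$ values.*

*Proof.* The gate arguments of the first block have degree at most two. Once their comparisons with 0 and 1 are fixed on all inputs, the gate arguments of the second block are polynomials of degree at most four. Once those comparisons are fixed too, the scores are polynomials of degree at most six. The signs of the scores and of their pairwise differences determine the outputs.

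Each of these three stages involves at most $2L^3$ polynomials. It therefore multiplies the number of cases by at most $(96eL^3)^p\le L^{6p}$. □

Suppose next that $N$ queries each have a unique answer, determined injectively by the corresponding coordinate of a uniform $z\in[s]^N$. Let $\mathcal Y$ be a family of output lists that does not depend on $z$. For $s\ge2^{4/\alpha}$, a union bound over lists and sets of positions gives

$$\Pr\big[\text{some list in }\mathcal Y\text{ has at least }\alpha N/2\text{ correct answers}\big]\le|\mathcal Y|\,2^Ns^{-\alpha N/2}\le|\mathcal Y|\,s^{-\alpha N/4}.\tag{6}$$

**D.2 (The term $wn$).** Put $s=\lceil\sqrt n/w\rceil$. Then $s\ge n^{1/4}\ge w$ and $n\le w^2s^2\le4n$. The vertices are

- $o_0,\dots,o_{w-1}$;
- triples $(i,j,y)$ with $1\le j\le i\le w$ and $y\in[s]$;
- answer vertices $[j,c,y]$ with $j\in[w]$, $c\in[ws]$ and $y\in[s]$.

For $i\in[w]$ and $y\in[s]$, the relation $r_{i,y}$ has the edges

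$$o_{i-1}\to(i,i,y),\qquad o_{i-1}\to o_i\ \ (\text{if }i<w),$$

$$(i-1,j,y')\to(i,j,y')\qquad(j<i,\ y'\in[s]).$$

The relation $r'_{j,c}$ has the edges $(w,j,y)\to[j,c,y]$ for $y\in[s]$. Let $\mu$ be uniform on the queries

$$(o_0,r_{1,z_1},\dots,r_{w,z_w},r'_{j,c}),\qquad z\in[s]^w,\ j\in[w],\ c\in[ws].$$

After $i\le w$ steps, one path leads to each $(i,j',z_{j'})$ with $j'\le i$, and one leads to $o_i$ if $i<w$. So $W\le w$, and the unique answer is $[j,c,z_j]$. Branch sets have size at most two. There are at most $2w^2s^2$ facts, each usable at only one slot, so $H,U,Z=O(n)$.

The answer is uniform over $w^2s^2\ge n$ vertices. The memory therefore has at least $\alpha n$ output codes, and $P\ge\alpha nd$. If $P\ge s^5$, then $P\ge wn$ and we are done. Otherwise there are at most $s^5$ entries and output codes.

Fix $c$ with conditional success probability at least $\alpha$. For at least an $\alpha/2$ fraction of the strings $z$, the memory is correct for at least $\alpha w/2$ values of $j$. Its list of $w$ outputs depends on $z$ only through the state entering the last slot. Treat the $d$ coordinates of that state as the variables in Lemma 3. There are then at most $s^{90d}$ lists, and (6) gives

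$$\alpha/2\le s^{90d-\alpha w/4}.$$

For large $n_0$ we have $s\ge2/\alpha$, so $90d+1\ge\alpha w/4$. Hence $d\ge\alpha w/364$ and $P\ge\alpha^2wn/364$.

**D.3 (The term $h$).** Take $n$ heads, $r=\lceil h/n\rceil\le n$ relations and $n$ answer vertices. Give each (head, relation) pair one successor, according to a uniform table in $[n]^{nr}$. Let $\mu$ be uniform on the $nr$ one-hop queries. Then $W=1$, $H\le2h$ and $U+Z=O(n)$.

Put $p=\lfloor\alpha nr/200\rfloor$, and consider all memories with $P\le p$. There are at most $(p+1)^4\le n^p$ choices of dimension, table sizes and number of output codes. There are at most $(2n)^p\le n^{2p}$ choices of tags. Lemma 3 with $L=n^2$ then bounds the total number of output lists by $n^{39p}<n^{\alpha nr/4}$.

By (6), there is a table on which none of these memories succeeds. For that table, $P>p=\Omega(h)$. Using D.2 when $wn\ge h$, and this workload otherwise, proves (i).

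**D.4 (Depth two).** Let $s\ge w$ be large and put $N=ws^2$. Draw $z_{aj}\in[s]$ independently and uniformly for $a\in[s^2]$ and $j\in[w]$. One relation $r$ joins each head $a$ to the $w$ vertices $(j,z_{aj})$. For $c\in[s]$, the relation $r_{j,c}$ has the edges $(j,y)\to[j,c,y]$, for $y\in[s]$. Let $\mu$ be uniform on the queries $(a,r,r_{j,c})$. Then $W\le w$ and $H+Z=O(N)$.

Call $z$ *balanced* if each $(j,y)$ is joined to at most $2s$ heads. By the Chernoff bound, this fails with probability at most $wse^{-s/3}$.

Put $\theta=\alpha^2/4000$. Suppose that a balanced $z$ admits a $w$-selective memory with $P\le\theta wN$ and success probability at least $\alpha$. Each answer has mass at most $2/N$. There are thus at least $\alpha N/2$ output codes, which forces $d\le2\theta w/\alpha$.

For each $c$, keep only the last-block entries in $\bigcup_jT(r_{j,c})$ and the output codes with tags $[\cdot,c,\cdot]$. This preserves every correct answer to a query with that value of $c$. By selectivity and $s\ge w$, the kept entries and codes have at most $P/w\le\theta N$ coordinates on average over $c$. By Markov's inequality, they have more than $4\theta N/\alpha$ coordinates for at most an $\alpha/4$ fraction of $c$. The conditional success probability is at least $\alpha/2$ for at least an $\alpha/2$ fraction of $c$. So some $c$ has at most $4\theta N/\alpha$ kept coordinates and success at least $\alpha/2$.

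For this $c$, treat as variables the kept coordinates, the $s^2$ states after the first slot, and the $w$ vectors $\psi(r_{j,c})+\beta_2$. Their number is at most

$$4\theta N/\alpha+(s^2+w)d\le8\theta N/\alpha.$$

Put $p=\lfloor8\theta N/\alpha\rfloor$, and erase $c$ from the tags. There are at most $(p+1)^3\le s^p$ choices of sizes and $(ws)^p\le s^{2p}$ choices of tags. By Lemma 3 with $L=s^3$, the list of $N$ outputs belongs to a family of size at most $s^{57p}\le s^{\alpha N/8}$ that does not depend on $z$.

By (6), the probability that $z$ is balanced and admits such a memory is at most $s^{-\alpha N/8}$. For large $s$, some balanced $z$ therefore admits none. On that workload, every $w$-selective memory that is $\varepsilon$-faithful at coverage $\gamma$ has $P>\theta w^2s^2$. This proves (ii). □
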